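# Variational-Hemivariational Inequalities on Star-Shaped Unions of Convex Sets: The Least Number of Pieces for Nonexistence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational-hemivariational inequalities with the Clarke tangent cone on a union of $k$ closed convex sets with interior points, under the usual strong monotonicity and smallness hypotheses. A solution is known to exist when the pieces share a ball, and we determine when the ball can be dropped. Let $F=A+\partial j+\partial\varphi$ be the governing operator. Assume that the space has dimension at least $k$, or that $F$ is linear and the dimension is at least three. Then the problem is solvable for all loads and all such unions if and only if $F$ is $k$-cyclically monotone. For each operator without this property, we construct a load and a star-shaped union with no solution, although $k-2$ pieces contain a common ball and the other two contain its two halves. For Lipschitz operators $A$ in a Hilbert space of dimension at least three, we find the optimal smallness condition for unions of $k$ pieces, which is $\alpha_j+\sqrt{L_A^2-m_A^2}\,\cot(\pi/k)\le m_A$. The results are illustrated by a semipermeability model with nonsymmetric conductivity.

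**Keywords:** variational-hemivariational inequality; star-shaped set; Clarke tangent cone; cyclic monotonicity; smallness condition; nonexistence

**MSC:** 47J20; 47H05; 49J40; 49J52

## 1. Introduction

The starting point of this paper is an existence theorem of Migórski and Long Fengzhen [1]. Let $V$ be a reflexive Banach space compactly embedded in a Hilbert space $H$, let $K_0\subset H$ be closed, and put $K=K_0\cap V$. Given an operator $A\colon V\to V^*$, a locally Lipschitz function $j$, a convex function $\varphi$ and a load $f\in V^*$, one looks for $u\in K$ such that

$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in u+T_K(u),\tag{1}$$

where $T_K(u)$ is the Clarke tangent cone. Convex constraints are treated in [2]. Theorem 1 of [1], which continues the work in [3,4], provides a solution when $K_0$ is star-shaped with respect to a ball and the strong monotonicity constant $m_A$ of $A$ exceeds the relaxed monotonicity constant $\alpha_j$ of $\partial j$. The standard example in [1,4] is a union of $k$ convex sets with a common ball. We ask for which data the ball is needed, and how many pieces it takes to destroy solvability without it.

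Our first contribution is a counterexample for each given operator. Suppose that $F=A+\partial j+\partial\varphi$ is not $k$-cyclically monotone, and that either $\dim V\ge k$, or $F$ is linear and $\dim V\ge3$. We construct a load and $k$ convex pieces, sharing a disc of codimension one, for which (1) has no solution. We also show that, for such $F$, the Clarke cone in [1] cannot be replaced by the Bouligand cone, even for $k$ half-spaces with a common ball.

The second contribution is the matching lower bound: if $F$ is $k$-cyclically monotone, no union of $k$ pieces is a counterexample. For an $L_A$-Lipschitz operator $A$ in a Hilbert space of dimension at least three, the two results show that, without the ball, the condition $\alpha_j<m_A$ has to be supplemented by exactly

$$\alpha_j+\sqrt{L_A^2-m_A^2}\,\cot\frac{\pi}{k}\le m_A.\tag{2}$$

Topological existence theorems on nonconvex sets can be found in [5–7]. They allow general continuous fields, impose regularity on the set, and in [7] use a normal cone larger than Clarke's. We do not claim as new the mere fact that Clarke's cone can be inadequate on irregular sets. What is new, to our knowledge, is the exact relation between the operator and the number of pieces.

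The closest results of this converse type are those of John [8] and Lassonde [9]. They characterize proper quasimonotonicity and monotonicity by the solvability of Minty inequalities on convex sets. The idea of testing monotonicity by varying the load comes from [9,10]. The threshold $\tan(\pi/k)$ for linear operators is due to Asplund [11], see also [12]. Our cycles of solutions are analogues of revealed preference cycles in consumer theory. Under the weak axiom, such cycles are absent in dimension two by a theorem of Rose [13], while in dimension three they occur [14] and can have arbitrarily large minimal length [15].

Section 2 collects the tools. The nonexistence theorem is stated in Section 3 and proved in Section 4. Section 5 contains the existence theorem and the sharp criteria, and Section 6 treats a model problem.

## 2. Basic Material

Throughout, $V$ is a real reflexive Banach space, continuously and compactly embedded in a Hilbert space $H$. Balls $\mathbb B(u,\varrho)$ are closed balls of $H$, and interiors of subsets of $H$ are taken in $H$. The functionals $\langle g,\cdot\rangle_H$, $g\in H$, separate the points of $V$. By reflexivity, they form a dense subspace of $V^*$.

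**Tangent cones.** Let $S\subset H$ be closed, with distance function $d_S$, and let $u\in S$. The Clarke and Bouligand cones are

$$T_S(u)=\Big\{w\ \Big|\ \lim_{S\ni x\to u,\ \tau\downarrow0}\frac{d_S(x+\tau w)}{\tau}=0\Big\},\qquad B_S(u)=\Big\{w\ \Big|\ \liminf_{\tau\downarrow0}\frac{d_S(u+\tau w)}{\tau}=0\Big\}.$$

The first definition is equivalent to the one used in [1], see Section 2.4 of [16]. Both cones depend only on the part of $S$ near $u$, and $T_S(u)\subset B_S(u)$. If $S$ is convex, both equal the closure of $\mathbb R_+(S-u)$.

**Lemma 1.** *Let $S=C_1\cup\dots\cup C_k$ with $C_i\subset H$ closed and convex, let $u\in S$, and put $I(u)=\{i\mid u\in C_i\}$. Then*

$$\bigcap_{i\in I(u)}T_{C_i}(u)\subset T_S(u),\qquad B_S(u)=\bigcup_{i\in I(u)}T_{C_i}(u).$$

**Proof.** Every $x\in S$ near $u$ belongs to some $C_i$ with $i\in I(u)$, and $d_S=\min_{i\in I(u)}d_{C_i}$ near $u$. Both assertions now follow from the definitions. □

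**Cyclic monotonicity.** Let $F\colon V\to2^{V^*}$ and $k\ge2$. A *$k$-cycle* is a family $(v_s,\xi_s)_{s=1}^k$ with $\xi_s\in Fv_s$, where indices are read modulo $k$. Its *circulation* is

$$\gamma=\sum_{s=1}^k\langle\xi_s,v_{s+1}-v_s\rangle .$$

The mapping $F$ is *$k$-cyclically monotone* if $\gamma\le0$ for all $k$-cycles. It is *strictly* so if $\gamma<0$ whenever the points $v_s$ are not all equal. Since points may be repeated, both properties pass to smaller $k$. For $k=2$ we recover monotonicity. We call $F$ *cyclically monotone* if it is $k$-cyclically monotone for all $k$. By Rockafellar's theorem [17], this means that $F$ is contained in the subdifferential of a convex function.

The next lemma lets us perturb cycles of a multivalued mapping.

**Lemma 2.** *Let $F$ be monotone and locally bounded, let $(v_s,\xi_s)$ be a $k$-cycle, $d_s=v_{s+1}-v_s$, and $\varepsilon>0$. For all sufficiently small $\tau>0$, the conditions $\|w_s-v_s-\tau d_s\|_V\le\tau^2$ and $\zeta_s\in Fw_s$, $s=1,\dots,k$, imply*

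$$\langle\zeta_s,w_{s+1}-w_s\rangle\ge\langle\xi_s,d_s\rangle-\varepsilon\quad\text{for all } s.$$

**Proof.** Write $w_s-v_s=\tau(d_s+r_s)$ with $\|r_s\|_V\le\tau$. Monotonicity gives $\langle\zeta_s-\xi_s,d_s+r_s\rangle\ge0$. The claim follows because the $\zeta_s$ remain bounded and $w_{s+1}-w_s=d_s+O(\tau)$. □

Let $F\colon V\to V^*$ be linear, bounded and strongly monotone. We split $\langle Fv,w\rangle=(v,w)_F+\sigma(v,w)$ into its symmetric and antisymmetric parts. Then $(\cdot,\cdot)_F$ is an inner product which induces an equivalent norm, and we set

$$\omega(F)=\sup\{\sigma(v,w)\mid (v,v)_F=(w,w)_F=1\}.$$

Part (b) of the following lemma is Asplund's criterion [11], and part (a) is a nonlinear form of its sufficiency.

**Lemma 3.** *Let $k\ge2$.*

*(a) If $V$ is a Hilbert space and $A\colon V\to V^*$ is $m_A$-strongly monotone and $L_A$-Lipschitz, then for all $v_1,\dots,v_k\in V$,*

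$$\sum_s\langle Av_s,v_{s+1}-v_s\rangle\le-\frac12\Big(m_A-\sqrt{L_A^2-m_A^2}\,\cot\frac\pi k\Big)\sum_s\|v_{s+1}-v_s\|_V^2 .$$

*(b) A linear, bounded, strongly monotone $F$ is $k$-cyclically monotone if and only if $\omega(F)\cot(\pi/k)\le1$. If this fails, the consecutive vertices of some planar convex $k$-gon form a cycle with positive circulation.*

**Proof.** (a) Identify $V^*$ with $V$. Put $a_s=Av_s$, $b_s=a_{s+1}-a_s$, $d_s=v_{s+1}-v_s$ and $D=\sum_s\|d_s\|_V^2$. We use the unitary discrete Fourier transform in the complexification of $V$. With $z=e^{2\pi i/k}$, we have $\hat b_r=(z^r-1)\hat a_r$ and $\hat d_0=0$. Let $c_r=(\hat b_r,\hat d_r)_V$. Since $(z^r-1)^{-1}=-\frac12-\frac i2\cot(\pi r/k)$, Parseval's identity gives

$$\sum_s(a_s,d_s)_V=\operatorname{Re}\sum_{r=1}^{k-1}\frac{c_r}{z^r-1}\le-\frac X2+\frac Y2\cot\frac\pi k,$$

where $X=\sum_r\operatorname{Re}c_r$ and $Y=\sum_r|\operatorname{Im}c_r|$. Strong monotonicity gives $X=\sum_s(b_s,d_s)_V\ge m_AD$. The triangle and Cauchy–Schwarz inequalities give $\sqrt{X^2+Y^2}\le\sum_r|c_r|\le L_AD$. Hence $Y\le\sqrt{L_A^2-m_A^2}\,D$, and (a) follows.

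(b) In the inner product $(\cdot,\cdot)_F$, we have $F=I+N$ with $N$ skew-adjoint of norm $\omega(F)$. Thus $F$ is $1$-strongly monotone and $\sqrt{1+\omega(F)^2}$-Lipschitz, and sufficiency follows from (a).

If $\omega(F)\cot(\pi/k)>1$, then $k\ge3$ and there is a unit vector $e_1$ with $\|Ne_1\|_F>\tan(\pi/k)$. The unit vector $e_2=Ne_1/\|Ne_1\|_F$ is orthogonal to $e_1$. For $\theta=2\pi/k$ and $v_s=\cos(s\theta)e_1+\sin(s\theta)e_2$, we get

$$\langle Fv_s,v_{s+1}-v_s\rangle=\cos\theta-1+\sigma(e_1,e_2)\sin\theta=\Big(\sigma(e_1,e_2)-\tan\frac\pi k\Big)\sin\theta,\tag{3}$$

which is positive. □

## 3. Formulation of the Problem

By a *piece* we mean a closed convex subset of $H$ whose interior meets $V$. Given pieces $C_1,\dots,C_k$, not necessarily distinct, we put

$$K_0=\bigcup_{i=1}^kC_i,\qquad K=K_0\cap V,\qquad T_K(u)=T_{K_0}(u)\cap V,\qquad B_K(u)=B_{K_0}(u)\cap V.$$

The pieces *share a point* if their intersection meets $V$. They *share a ball* if it contains a ball with centre in $V$. They *share a disc* if it contains the section of such a ball by a closed hyperplane through the centre. In each case $K_0$ is star-shaped with respect to the shared set.

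For $f\in V^*$ we write

$$\Phi(u,v)=\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u).$$

Here $j^0$ is the Clarke directional derivative, and $\partial j$ will denote the Clarke subgradient.

**Problem 1.** *Find $u\in K$ such that $\Phi(u,v)\ge0$ for all $v\in u+T_K(u)$.*

**Problem 2.** *Find $u\in K$ such that $\Phi(u,v)\ge0$ for all $v\in u+B_K(u)$.*

Every solution to Problem 2 solves Problem 1. We keep the hypotheses of Theorem 1 in [1].

$\underline{H(A)}$: $A\colon V\to V^*$ is bounded and pseudomonotone, and $\langle Av_1-Av_2,v_1-v_2\rangle\ge m_A\|v_1-v_2\|_V^2$ for all $v_1,v_2\in V$, with $m_A>0$.

$\underline{H(j)}$: $j\colon V\to\mathbb R$ is locally Lipschitz, $\|\partial j(v)\|_{V^*}\le c_0+c_1\|v\|_V$ for all $v\in V$, and $j^0(v_1;v_2-v_1)+j^0(v_2;v_1-v_2)\le\alpha_j\|v_1-v_2\|_V^2$ for all $v_1,v_2\in V$, with $c_0,c_1,\alpha_j\ge0$.

$\underline{H(\varphi)}$: $\varphi\colon V\to\mathbb R$ is convex and lower semicontinuous.

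We also keep the smallness condition

$$m:=m_A-\alpha_j>0.\tag{4}$$

Under these hypotheses, [1] shows that Problem 1 is solvable whenever the pieces share a ball. We set $F=A+\partial j+\partial\varphi$ and introduce a condition on the dimension, which holds automatically when $\dim V=\infty$.

$\underline{H(k)}$: either $\dim V\ge k$, or $F$ is a single-valued linear operator and $\dim V\ge3$.

Our main result is the following.

**Theorem 1.** *Assume $H(A)$, $H(j)$, $H(\varphi)$ and (4). If $H(k)$ holds and $F$ is not $k$-cyclically monotone, then there is $f\in V^*$ with the following properties.*

*(a) Problem 2 has no solution on a union of $k$ closed half-spaces which share a ball.*

*(b) Problem 1 has no solution on a union of $k$ bounded pieces which share a disc. More precisely, $C_3,\dots,C_k$ contain a ball with centre in $V$, and $C_1$, $C_2$ contain the two closed halves into which a hyperplane through the centre cuts it.*

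*If we only assume that $\dim V\ge3$ and that $F$ is not cyclically monotone, then the same conclusion holds for some $k$.*

## 4. Proof of Theorem 1

In this section $H(A)$, $H(j)$, $H(\varphi)$ and (4) are in force. The function $\varphi$ is locally Lipschitz, $A$ is demicontinuous, and $j^0$ is upper semicontinuous. Hence $F$ is locally bounded with nonempty values, and $\Phi$ is upper semicontinuous on $V\times V$. The function $\Phi(u,\cdot)$ is convex and continuous, vanishes at $u$, and has subdifferential $Fu-f$ there. Moreover,

$$\Phi(u,v)+\Phi(v,u)\le-m\|u-v\|_V^2\quad\text{for all } u,v\in V.\tag{5}$$

In particular, $F$ is strongly monotone with constant $m$.

We use the following result of [2]: *for every nonempty closed convex $D\subset V$ and every $f\in V^*$, there is exactly one $u\in D$ with $\Phi(u,v)\ge0$ for all $v\in D$.* If $D=C\cap V$ with $C\subset H$ closed and convex, we denote this solution by $u[C]$. The convex sum rule shows that, for $u\in C\cap V$,

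$$u=u[C]\iff\text{there is } g\in Fu-f\text{ with }\langle g,v-u\rangle\ge0\text{ for all }v\in C\cap V.\tag{6}$$

Taking $C=H$, we see that $F$ is onto. Thus $F^{-1}\colon V^*\to V$ is single-valued and Lipschitz. By uniqueness, for a closed convex set $C'$,

$$u[C]\in C'\subset C\quad\Longrightarrow\quad u[C']=u[C].\tag{7}$$

**Lemma 4.** *(a) Let $C$ be a piece containing $\mathbb B(z,r)$ with $z\in V$, and let $u=u[C]$. If $w\in V$ and $\operatorname{dist}_H(w,T_C(u))<\delta r$, then $\Phi(u,u+w+\delta(z-u))\ge0$.*

*(b) A point $u\in K$ solves Problem 2 if and only if $u=u[C_i]$ for every $i\in I(u)$.*

*(c) If $u$ solves Problem 1, then $u=u\big[\bigcap_{i\in I(u)}C_i\big]$.*

**Proof.** (a) Choose $w'$ in the convex cone $\mathbb R_+(C-u)$ with $\|w-w'\|_H<\delta r$. The vector

$$\tilde w=w+\delta(z-u)=w'+\delta\Big(z+\frac{w-w'}\delta-u\Big)$$

belongs to this cone and to $V$. For small $\tau>0$, convexity gives $0\le\Phi(u,u+\tau\tilde w)\le\tau\Phi(u,u+\tilde w)$.

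Part (c) and the necessity in (b) follow from Lemma 1, since $C_i-u\subset T_{C_i}(u)$. The sufficiency in (b) follows from Lemma 1 and (a) on letting $\delta\downarrow0$. □

Before the general construction, we show its mechanism in a simple case.

**Example 1.** Let $V=H=\mathbb R^3$, $j=\varphi=0$, and

$$A=\begin{pmatrix}1&-2&2\\2&1&-2\\-2&2&1\end{pmatrix},\qquad f=-(1,1,1).$$

Fix $0<r<1/5$. Let $C_1$ be the closed $r$-neighbourhood of $\{x_1\ge r,\ x_2\le-r\}$, which is the wedge $\{x_1\ge0,\ x_2\le0\}$ with its edge rounded. Let $C_2=\{x_2\ge0\}$ and $C_3=\{x_3\ge0\}$. The points

$$u_1=\tfrac15(0,-3,1),\qquad u_2=\tfrac15(1,0,-3),\qquad u_3=\tfrac15(-3,1,0)$$

satisfy $Au_s-f=\frac{13}5e_s$, where $(e_s)$ is the standard basis. Hence $u_s=u[C_s]$. Also $u_{s+1}\in C_s$.

By Lemma 4(c) and (7), a solution to Problem 1 lying in at most two pieces is one of the $u_s$. This is impossible, because the $u_s$ are interior points of $K$ and $Au_s\ne f$. At a point $u=(x_1,0,x_3)$ of all three pieces, $-e_1$ is tangent to each piece, whereas $\langle Au-f,-e_1\rangle=-(x_1+2x_3+1)<0$. By Lemma 1, Problem 1 has no solution. For $r=0$ the union is star-shaped with respect to a ball, so a solution exists by [1].

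We now prove Theorem 1 in four steps.

**Step 1.** We find a $k$-cycle $(v_s,\xi_s)$ with positive circulation such that $E=\operatorname{span}\{v_s-v_1\}$ is a proper subspace of $V$, and some linear map $P_0\colon E\to\mathbb R^2$ sends the vectors $v_s-v_1$ to the vertices of a convex $k$-gon, in counterclockwise order. Note that $k\ge3$, since $F$ is monotone.

If $\dim V\ge k$, affinely independent $k$-tuples are dense in $V^k$. By Lemma 2, there is a cycle with positive circulation and affinely independent points. Then $\dim E=k-1$, and the values of $P_0$ at $v_2-v_1,\dots,v_k-v_1$ can be prescribed freely. If $F$ is linear and $\dim V\ge3$, we use Lemma 3(b).

For the last assertion of the theorem, we are free to choose $k$. For $a,b\in V$ put

$$J(a,b)=\int_0^1\langle\xi(\tau),b-a\rangle\,d\tau,\qquad\xi(\tau)\in F(a+\tau(b-a)).$$

By monotonicity, the integrand is nondecreasing and, outside a countable set, independent of the selection. Thus $J$ is antisymmetric, additive along lines, and $J(a,b)\ge\langle\xi,b-a\rangle$ for all $\xi\in Fa$.

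For a cycle with positive circulation we therefore have

$$0<\sum_sJ(v_s,v_{s+1})=\sum_s\big(J(v_1,v_s)+J(v_s,v_{s+1})+J(v_{s+1},v_1)\big).$$

Hence $J(a,b)+J(b,c)+J(c,a)>0$ for some triangle, which is nondegenerate by additivity. Approximating these integrals by Riemann sums, we obtain a cycle with positive circulation which subdivides the boundary of the triangle. Let $k$ be its length. The points $v_s+\tau d_s$ of Lemma 2 lie on that boundary in cyclic order. Bending the three sides outwards into circular arcs of large radius, we move these points by less than $\tau^2$ to the vertices of a planar convex $k$-gon. By Lemma 2, the circulation stays positive.

**Step 2.** We choose the load and prove (a). Since $E\neq V$ is finite-dimensional, there is $e\in V$ with $\|e\|_H=1$ which is $H$-orthogonal to $E$. Let $d_s=v_{s+1}-v_s$, and let $\gamma>0$ be the circulation. There are numbers $\kappa_s$, indexed modulo $k$, with

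$$\langle\xi_s,d_s\rangle+\kappa_{s+1}-\kappa_s=\gamma/k\quad\text{for all } s.$$

Fix $\tau$ as in Lemma 2 for $\varepsilon=\gamma/(2k)$, so small that the points $x_s=P_0(v_s+\tau d_s-v_1)$ still form a counterclockwise convex $k$-gon. For large $R$ put

$$u_s=v_s+\tau d_s+\frac{\kappa_s}Re,\qquad f=-R\langle e,\cdot\rangle_H,\qquad o=v_1+e,$$

and pick $g_s\in Fu_s-f$. Lemma 2 gives $\langle g_s,u_{s+1}-u_s\rangle\ge\gamma/(2k)$. Local boundedness of $F$ gives $\langle g_s,o-u_s\rangle=R+O(1)$.

Let $\Pi$ be the orthogonal projection of $H$ onto $E$, and define

$$P\colon H\to\mathbb R^3,\quad Pv=(P_0\Pi v,-\langle e,v\rangle_H),\qquad p_s=P(u_s-o).$$

Then $p_s=(x_s,1-\kappa_s/R)$. We fix $R$ so large that

$$\langle g_s,u_{s+1}-u_s\rangle>0,\qquad\langle g_s,o-u_s\rangle>0,\qquad\det(p_s,p_{s+1},p_t)>0\ \text{ for } t\ne s,s+1.\tag{8}$$

Keep $f$, $o$ and $P$ fixed. The point $u_s=F^{-1}(f+g_s)$ depends continuously on $g_s$, so (8) survives small changes of the $g_s$ in $V^*$. By density, we may assume that each $g_s$ is represented by an element of $H$. Put

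$$y_s(v)=\langle g_s,v-u_s\rangle_H,\qquad G_s=\{v\in H\mid y_s(v)\ge0\}.$$

By (8), the half-spaces $G_s$ share a ball with centre $o$, and $u_s\ne u_{s+1}\in G_s$. By (6), $u_s=u[G_s]$.

Suppose that $u$ solves Problem 2 on $\bigcup_sG_s$. Lemma 4(b) gives $u=u_{s+1}$ for some $s$. Then $u\in G_s$, so the same lemma gives $u=u_s$, a contradiction. This proves (a).

**Step 3.** We construct a model of the pieces in $\mathbb R^3$. Put $h_s(p)=-L\det(p_s,p_{s+1},p)$. Then $h_s$ vanishes at $p_s$ and $p_{s+1}$ and is negative at the other $p_t$. By (8), we can take $L>0$ so large that $h_s(p_t)<y_s(u_t)$ for all $t\ne s$.

Let $\eta_s=h_s-\delta h_{s-1}$. For small $\delta>0$, these linear functionals have the following properties.

(i) $\eta_s(p_s)=0<\eta_s(p_{s+1})$, and $\eta_s(p_t)<0$ for $t\ne s,s+1$.

(ii) $\eta_s(p_t)<y_s(u_t)$ for all $t\ne s$.

(iii) There are points $z_s$ with $\eta_{s-1}(z_s)=\eta_s(z_s)=0$ and $\eta_t(z_s)<0$ for $t\ne s-1,s$.

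(iv) There is $q=\sum_s\beta_sp_s$, with all $\beta_s>0$ and $\sum_s\beta_s=1$, such that $\eta_2(q)=0$ and $\eta_s(q)<0$ for $s\ne2$.

Properties (i) and (ii) are immediate. For (iii), the functionals $h_{s-1}$ and $h_s$ are independent and vanish at $p_s$, so $z_s$ can be taken near $p_s$. For (iv), consider the segment from $(p_2+p_3)/2$ to the barycentre of the $p_s$. Each $\eta_s$ with $s\neq2$ is negative at both ends. The functional $\eta_2$ is positive at the first end and negative at the second, and we let $q$ be its zero on the segment.

Define $\ell_s=\eta_s/|\eta_s(q)|$ for $s\ne2$, and

$$\ell_2=\ell_1+2\lambda\eta_2,\qquad\ell=\ell_1+\lambda\eta_2=\tfrac12(\ell_1+\ell_2).$$

Since $\ell_1(p_3)<0<\eta_2(p_3)$, we can choose $\lambda>0$ with $\ell(p_3)<0<\ell_2(p_3)$. Together with (i), this gives

$$\ell_1(p_2)=\ell_2(p_2)=\ell(p_2)>0,\qquad\ell(p_t)<0\ \text{ for } t\ne2.\tag{9}$$

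All these functionals take the value $-1$ at $q$. We claim that $\ell_1,\dots,\ell_k$ are the consecutive vertices of a convex $k$-gon in the affine plane of such functionals.

To see this, note that the relations in (iii) remain true with the $\ell_t$ in place of the $\eta_t$, except at $z_3$. On the segment $[z_3,p_3]$ we have $\ell_3=0$ and $\ell_t<0$ for $t\neq2,3$, while $\ell_2(z_3)<0<\ell_2(p_3)$. We replace $z_3$ by the zero of $\ell_2$ on this segment. Now, for every $s$, evaluation at $z_s$ vanishes at $\ell_{s-1}$ and $\ell_s$ and is negative at all other $\ell_t$. Hence the $\ell_s$ are distinct, and each $[\ell_{s-1},\ell_s]$ is an edge of their convex hull. This proves the claim.

For $p\notin\mathbb Rq$, evaluation at $p$ is a nonconstant affine function on that plane. Therefore

$$p\notin\mathbb Rq\ \Longrightarrow\ \max_s\ell_s(p)\text{ is attained at exactly one index or exactly two consecutive ones}.\tag{10}$$

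For $0<\varepsilon<\min_s|\ell(p_s)|$, let

$$\chi(r)=\begin{cases}0,&r\le-\varepsilon,\\(r+\varepsilon)^2/(4\varepsilon),&|r|\le\varepsilon,\\r,&r\ge\varepsilon.\end{cases}$$

This function is convex and of class $C^1$. It satisfies $\chi(r)\ge\max\{r,0\}$, and $\chi(r)=r$ only for $r\ge\varepsilon$. We define closed convex sets $M_s$ and their union $M$ by

$$M_s=\{p\in\mathbb R^3\mid\ell_s(p)\ge\chi(\ell(p))\},\qquad M=\bigcup_sM_s.$$

We claim that

$$M_s\subset\{\eta_s\ge0\},\qquad p_s,p_{s+1}\in M_s,\qquad p_s\in\operatorname{int}M.\tag{11}$$

The inclusion follows from $\chi\ge0$ if $s\ne2$, and from $\chi(r)\ge r$ if $s=2$. For $t\ne2$, we have $\chi(\ell(p_t))=0=\ell_t(p_t)<\ell_{t-1}(p_t)$, so $p_t\in M_t\cap\operatorname{int}M_{t-1}$. By (9), $p_2\in M_1\cap M_2$, and $p_2$ lies in the open set $\{\ell>\varepsilon\}\subset M_1\cup M_2$. This proves (11).

Finally, let $p_*=-2\varepsilon(q+z_2)$. At this point $\eta_2=0$ and $\ell_1=\ell_2=\ell=2\varepsilon$, while $\ell_t>2\varepsilon$ for $t\ne1,2$. Hence $M_3,\dots,M_k$ contain a neighbourhood of $p_*$. Near $p_*$, the sets $M_1$ and $M_2$ coincide with $\{\eta_2\le0\}$ and $\{\eta_2\ge0\}$, respectively.

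**Step 4.** We transfer the model to $H$ and prove (b). Let $\mathbb B$ be a ball whose interior contains $o$ and all $u_s$. Put

$$Q=\{v\in\mathbb B\mid y_s(v)\ge\eta_s(P(v-o))\text{ for all }s\},\qquad C_s=\{v\in Q\mid P(v-o)\in M_s\}.$$

The closed convex set $Q$ does not depend on $\varepsilon$. By (i) and (ii), it contains all $u_s$, and $\bar v=\sum_s\beta_su_s$ is an interior point of $Q$. By (8), so is $o$.

Since the $p_s$ span $\mathbb R^3$, the map $P$ has a linear right inverse $S\colon\mathbb R^3\to V$. Fix $\varepsilon$ so small that $u_*=o+Sp_*\in\operatorname{int}Q$. By the end of Step 3, a small ball with centre $u_*$ lies in $C_3,\dots,C_k$. The hyperplane $\{v\mid\eta_2(P(v-o))=0\}$ cuts it into halves contained in $C_1$ and $C_2$. Thus the $C_s$ are bounded pieces with the required geometry.

By (11) and the definition of $Q$, we have $u_s,u_{s+1}\in C_s\subset G_s$. Hence (7) gives

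$$u[C_s]=u_s,\qquad u[C_s\cap C_{s+1}]=u_{s+1}.\tag{12}$$

Suppose that $u$ solves Problem 1 on $K_0=\bigcup_sC_s$, and put $p=P(u-o)\in M$. There are three cases.

*Case 1: $p\in\operatorname{int}M$.* Then $K_0$ coincides with $Q$ near $u$, so $u=u[Q]$. Choose $s$ with $u\in C_{s+1}$. By (7) and (12), $u=u_{s+1}$. But then $u\in C_s$, and the same argument gives $u=u_s$. This contradicts (8).

*Case 2: $p\notin\operatorname{int}M$ and $p\notin\mathbb Rq$.* Then $\max_s\ell_s(p)=\chi(\ell(p))$, and $I(u)$ is the set of maximizing indices. By (10), Lemma 4(c) and (12), $u=u_s$ for some $s$. Thus $p=p_s\in\operatorname{int}M$, a contradiction.

*Case 3: $p\in\mathbb Rq$.* All the numbers $\ell_s(p)$ and $\ell(p)$ have a common value $r$, and $r\ge\chi(r)$. Hence $\chi(r)=r$, $\chi'(r)=1$, and $u$ belongs to every $C_s$.

We show that $w=\bar v-u$ is tangent to each $C_s$ at $u$. The function $\ell_s-\chi\circ\ell$ vanishes at $p$, and its derivative there is $\ell_s-\ell$. This functional is nonzero, because $\ell$ is the midpoint of an edge of the polygon and $\ell_s$ is a vertex. It vanishes at $Pw=q-p\in\mathbb Rq$.

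Choose $a\in H$ with $(\ell_s-\ell)(Pa)>0$. For small $\mu>0$, we have $\bar v+\mu a\in Q$ and $(\ell_s-\ell)(P(w+\mu a))>0$. Therefore $u+\tau(w+\mu a)\in C_s$ for all small $\tau>0$. Letting $\mu\downarrow0$, we obtain $w\in T_{C_s}(u)$.

By Lemma 1, $w\in T_K(u)$, so $\Phi(u,\bar v)\ge0$. On the other hand, $\Phi(u_s,u)\ge0$ for all $s$, because $u\in C_s\cap V$. Convexity and (5) give

$$\Phi(u,\bar v)\le\sum_s\beta_s\Phi(u,u_s)\le-m\sum_s\beta_s\|u-u_s\|_V^2<0.$$

This contradiction completes the proof of Theorem 1. □

## 5. Existence Result and Sharp Criteria

We now show that the number of pieces in Theorem 1 cannot be reduced. Part (c) below is a version of Rose's theorem [13], and it shows that dimension three is needed.

**Theorem 2.** *Assume $H(A)$, $H(j)$, $H(\varphi)$ and (4). Let $f\in V^*$ and let $K_0$ be a union of $k\ge2$ pieces.*

*(a) If $F$ is strictly $k$-cyclically monotone, then Problem 2 has a solution.*

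*(b) If $F$ is $k$-cyclically monotone, then Problem 1 has a solution.*

*(c) If $\dim V\le2$ and the pieces share a point, then Problem 2 has a solution.*

*In each case, one of the $k$ points $u[C_i]$ is a solution.*

**Proof.** (a) Put $u_i=u[C_i]$, take $g_i\in Fu_i-f$ from (6), and let $y_i(v)=\langle g_i,v-u_i\rangle$. Suppose that no $u_i$ solves Problem 2. By Lemma 4(b), for every $i$ there is $l$ with $u_i\in C_l$ and $u_i\ne u_l$. Iterating and relabelling, we find $2\le n\le k$ such that, with indices modulo $n$,

$$u_{s+1}\ne u_s,\qquad y_s(u_{s+1})\ge0\qquad\text{for } s=1,\dots,n.\tag{13}$$

The nonconstant cycle $(u_s,f+g_s)$ has circulation $\sum_sy_s(u_{s+1})\ge0$, a contradiction.

(b) Replace $\varphi$ by $\varphi+\frac1{2n}\|\cdot\|_H^2$, and denote the resulting bifunction by $\Phi_n$. This lowers each circulation by $\frac1{2n}\sum_s\|v_{s+1}-v_s\|_H^2$. By (a), the modified Problem 2 has a solution $u^n$. Along a subsequence, $I(u^n)$ is a fixed set $I$. For $i\in I$, we have $\Phi_n(u^n,u_i)\ge0$ and $\Phi(u_i,u^n)\ge0$, so (5) gives

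$$m\|u^n-u_i\|_V^2\le\frac1{2n}\|u_i\|_H^2 .$$

Thus $u^n\to u$ in $V$, where $u=u_i$ for all $i\in I$.

Let $w\in T_K(u)$. Choose $\tau_n\downarrow0$ so that $\mathbb B(u^n,\tau_n(\|w\|_H+1))$ meets no $C_i$ with $i\notin I$. By the definition of the Clarke cone, there are $w_n\to w$ in $H$ with $u^n+\tau_nw_n\in K_0$. Along a further subsequence, these points lie in a single $C_i$ with $i\in I$, so $w_n\in T_{C_i}(u^n)$. Fix $z\in V\cap\operatorname{int}C_i$. Lemma 4(a), applied to $\Phi_n$, provides $\delta_n\to0$ with

$$\Phi_n\big(u^n,u^n+w+\delta_n(z-u^n)\big)\ge0.$$

Upper semicontinuity yields $\Phi(u,u+w)\ge0$.

(c) Let $o$ be a shared point, so that $y_i(o)\ge0$ for all $i$. Suppose that there is no solution, and choose a cycle satisfying (13) with $n$ minimal. Strong monotonicity gives $n\ge3$. By minimality, its points are distinct and

$$y_s(u_t)<0\quad\text{for } t\ne s,s+1.\tag{14}$$

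In particular $u_s\neq o$. For $g\in Fo-f$, we have $\langle g,u_s-o\rangle\le-y_s(o)-m\|u_s-o\|_V^2<0$. So the vectors $u_s-o$ lie in an open half-space. Both $y_{r-1}$ and $y_r$ are nonnegative on $[o,u_r]$, so by (14) this segment contains no other point of the cycle. Hence the $u_s$ lie on distinct rays from $o$, and $\dim V=2$.

Order these rays by angle, and consider the first point together with its two neighbours in the cycle. The middle one of these three, say $u_r$, lies angularly between two consecutive points $u_s$ and $u_{s+1}$, with $r\ne s,s+1$. Its ray meets the open segment $(u_s,u_{s+1})$ at a point $w$.

Since $y_s\ge0$ on $[o,w]$ and $y_s(u_r)<0$, we have $w\in[o,u_r]$. Thus $y_{r-1}(w)\ge0$. However, (14) gives $y_{r-1}(u_s)<0$ and $y_{r-1}(u_{s+1})\le0$, so $y_{r-1}(w)<0$, a contradiction. □

Combining Theorems 1 and 2 with Lemma 3(b), we obtain the following criteria.

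**Corollary 1.** *Assume $H(A)$, $H(j)$, $H(\varphi)$ and (4).*

*(a) Let $k\ge2$ and assume $H(k)$. The following are equivalent:*

- *$F$ is $k$-cyclically monotone;*
- *Problem 1 is solvable for all $f$ and all unions of $k$ pieces;*
- *Problem 1 is solvable for all $f$ and all unions of $k$ bounded pieces sharing a disc.*

*(b) Let $F$ be linear and nonsymmetric, and let $\dim V\ge3$. The least number of pieces for which Problem 1 can fail to have a solution is*

$$\Big\lfloor\frac{\pi}{\arctan\omega(F)}\Big\rfloor+1,$$

*whether or not the pieces are required to share a disc.*

*(c) Problem 1 is solvable for all $f$ and all finite unions of pieces sharing a point if and only if $\dim V\le2$ or $F$ is cyclically monotone.*

The last theorem expresses the threshold in terms of the constants in the hypotheses.

**Theorem 3.** *Let $V$ be a Hilbert space with $\dim V\ge3$, let $k\ge2$, and fix numbers $0\le\alpha_j<m_A\le L_A$. Consider all data $(A,j,\varphi,f)$ which satisfy $H(A)$, $H(j)$ and $H(\varphi)$ with these constants and for which $A$ is $L_A$-Lipschitz.*

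*(a) Problem 1 is solvable for all these data and all unions of $k$ pieces if and only if (2) holds. The same is true if the pieces are required to share a disc.*

*(b) Problem 2 is solvable for all these data and all unions of $k$ pieces if and only if (2) holds with strict inequality. The same is true if the pieces are required to share a ball.*

**Proof.** Put $\omega=\sqrt{L_A^2-m_A^2}$. By $H(j)$, the function $j+\frac{\alpha_j}2\|\cdot\|_V^2$ has a monotone Clarke subgradient. It is therefore convex, see Proposition 2.2.9 in [16]. Hence

$$\langle\xi,v-u\rangle\le j(v)-j(u)+\frac{\alpha_j}2\|v-u\|_V^2\quad\text{for } \xi\in\partial j(u).$$

Combining this with the convexity of $\varphi$ and Lemma 3(a), we find that every $k$-cycle of $F$ satisfies

$$\gamma\le-\frac12\Big(m_A-\alpha_j-\omega\cot\frac\pi k\Big)\sum_s\|v_{s+1}-v_s\|_V^2 .$$

The sufficiency in (a) and (b) now follows from Theorem 2.

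For the necessity, identify $V^*$ with $V$ by the inner product of $V$. The vectors which represent $H$-continuous functionals form a dense subspace, and we choose $V$-orthonormal vectors $e_1,e_2,e_3$ in it. Put

$$Nv=(v,e_1)_Ve_2-(v,e_2)_Ve_1,\qquad A=m_AI+\omega N,\qquad j=-\frac{\alpha_j}2\|\cdot\|_V^2,\qquad\varphi=0.$$

These data are admissible, $F=mI+\omega N$ is linear, and $\omega(F)=\omega/m$. If (2) fails, Lemma 3(b) and Theorem 1 provide counterexamples for both problems.

It remains to treat Problem 2 when equality holds in (2). Then $k\ge3$ and $\omega=m\tan(\pi/k)$. Take

$$u_s=\cos\frac{2\pi s}k\,e_1+\sin\frac{2\pi s}k\,e_2,\qquad f=-e_3,\qquad y_s(v)=(Fu_s-f,v-u_s)_V.$$

The affine functions $y_s$ extend continuously to $H$. The computation in (3) gives $y_s(u_{s+1})=0$, and $y_s(Re_3)=R-m>0$ for $R>m$. Thus the half-spaces $G_s=\{y_s\ge0\}$ share a ball, $u_s=u[G_s]$, and $u_s\ne u_{s+1}\in G_s$. As at the end of Step 2, Problem 2 has no solution on their union. □

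## 6. Semipermeability Model

We apply the results to the heat conduction model of Section 6 in [1], whose conductivity matrix need not be symmetric. Let $\Omega=(0,1)^2$ and $\Gamma_1=\{0\}\times(0,1)$, and split the rest of the boundary into parts $\Gamma_2$ and $\Gamma_3$. Put

$$H=L^2(\Omega),\qquad V=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_1\},\qquad\|v\|_V=\|\nabla v\|_{L^2(\Omega)}.$$

For $\omega>0$, let

$$\langle Au,v\rangle=\int_\Omega\big(\nabla u\cdot\nabla v+\omega(D_1u\,D_2v-D_2u\,D_1v)\big)\,dx.$$

An antisymmetric term of this form describes the thermal Hall effect. The conductivity matrix is $\sqrt{1+\omega^2}$ times a rotation, so we may take $m_A=1$ and $L_A=\sqrt{1+\omega^2}$. The semipermeability laws enter through

$$j(v)=\int_\Omega j_1(v)\,dx+\int_{\Gamma_2}j_2(v)\,d\Gamma,\qquad\varphi(v)=\int_\Omega\varphi_1(v)\,dx+\int_{\Gamma_3}\varphi_2(v)\,d\Gamma .$$

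We assume that the functions $\varphi_i$ and $r\mapsto j_i(r)+b_ir^2/2$ are convex on $\mathbb R$, with $b_i\ge0$, and that their subgradients grow at most linearly. Then $H(\varphi)$ holds, and $H(j)$ holds with $\alpha_j=b_1c_\Omega^2+b_2c_\Gamma^2$. Here $c_\Omega$ and $c_\Gamma$ are the norms of the embedding into $L^2(\Omega)$ and of the trace operator into $L^2(\partial\Omega)$.

**Corollary 2.** *Let $\alpha_j<1$ and $k\ge2$.*

*(a) If $\alpha_j+\omega\cot(\pi/k)\le1$, then Problem 1 is solvable for all $f$ and all unions of $k$ pieces.*

*(b) If $\omega\cot(\pi/k)>1$ and the functions $j_i$, $\varphi_i$ are globally Lipschitz, then Problem 1 has no solution for some $f$ and some union of $k$ pieces sharing a disc.*

**Proof.** Part (a) follows from Theorem 3. For (b), take $u=\sinh(nx_1)\cos(nx_2)$ and $v=\sinh(nx_1)\sin(nx_2)$. Then

$$D_1u\,D_2v-D_2u\,D_1v=\tfrac12n^2\sinh(2nx_1),\qquad|\nabla u|^2+|\nabla v|^2=n^2\cosh(2nx_1).$$

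It follows that

$$\omega(A)\ge\frac{2\sigma(u,v)}{\|u\|_V^2+\|v\|_V^2}=\omega\tanh n\quad\text{for all } n.$$

Hence $\omega(A)\ge\omega$, and by Lemma 3(b) the operator $A$ has a $k$-cycle with positive circulation. If we multiply its points by $R$, the contribution of $A$ grows like $R^2$, while that of $\partial j+\partial\varphi$ is $O(R)$. So $F$ is not $k$-cyclically monotone, and Theorem 1 applies. □

For instance, let $j=\varphi=0$ and $\omega=1$. Then the problem is solvable for every load on every union of four pieces. For a suitable load, it has no solution on some star-shaped union of five.

## 7. Conclusions

For a union of $k$ convex pieces, and under the dimension condition $H(k)$, the common ball in the existence theorem of [1] can be dropped exactly when $A+\partial j+\partial\varphi$ is $k$-cyclically monotone. Otherwise it cannot even be flattened to a disc of codimension one. For Lipschitz operators in a Hilbert space of dimension at least three, this yields the optimal smallness condition (2).

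For nonlinear $F$ and $3\le\dim V<k$, we have not decided whether $k$-cyclic monotonicity is necessary for solvability on all unions of $k$ pieces sharing a point. When it fails in that range, our proof gives a counterexample with possibly more than $k$ pieces. We have also assumed (4) throughout, so the question raised in [1] of removing this condition in the presence of a ball is not addressed here.
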